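# On the Expressive Power of the Resistance Distance Weisfeiler–Lehman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers often receive a graph through distances between its nodes. When the distance is effective resistance, their expressive power is bounded by the resistance distance Weisfeiler–Lehman test (RD-WL). Zhang, Luo, Wang and He conjectured that this test encodes the graph spectrum and is strictly stronger than its shortest-path counterpart. We disprove both statements on connected, simple, unweighted graphs. First, we introduce *sign-hiding pairs* of graph lifts and build them from a rank-one update of a matrix inverse. Then we show that RD-WL cannot count edges, so it does not even subsume ordinary color refinement. Moreover, when adjacency is also supplied, the test cannot decide bipartiteness or approximate the diameter within a factor $o(\log n)$. Finally, we prove that RD-WL determines the number of edges within a factor of 3, and that it subsumes color refinement once nodes are labeled by their degrees.

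## 1 Introduction

The expressive power of a graph neural network is commonly measured by the pairs of graphs it can tell apart. Message-passing networks are bounded by color refinement, also called 1-WL [6, 7]. Graph transformers let every node attend to every other node, and learn about the graph through a pairwise encoding such as shortest-path distance [8] or effective resistance [1]. Their power is bounded by a refinement test that uses the same encoding [1]. For these two encodings, the tests are called SPD-WL and RD-WL.

Zhang, Luo, Wang and He [1] showed that RD-WL detects cut vertices, whereas SPD-WL does not. They proposed the following.

**Conjecture** [1]. *RD-WL encodes the graph spectrum, and it is strictly more powerful than SPD-WL on general graphs.*

The conjecture is plausible because the resistance matrix determines the Laplacian, and hence the graph. Since SPD-WL subsumes 1-WL, it also contains a more basic question: is RD-WL at least as strong as message passing? A negative answer was recently given for *weighted* graphs [2]. To our knowledge, both questions were open for unweighted graphs, which are the setting of the conjecture.

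There are two difficulties. The first is that a counterexample needs exact coincidences among resistances, and an unweighted graph has no weights to adjust. Simulating weights by gadgets adds nodes, which the test also sees. The second is that the test does recover most of the edge structure. As we show, it knows how many neighbors a node has in every color class other than its own. An extra edge must therefore be hidden inside a class, and its effect must be offset at every node.

We prove the following results.

1. Two graphs on 229 nodes, with 765 and 764 edges, are not distinguished by RD-WL (Theorem 1). This refutes both parts of the conjecture and shows that RD-WL is incomparable with 1-WL.
2. Resistance and shortest-path distance together do not determine the spectrum (Theorem 2).
3. Resistance and adjacency together determine neither bipartiteness nor the diameter up to a factor $o(\log n)$ (Theorem 3). The smallest of these examples refutes the conjecture with only 18 nodes.
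4. RD-WL determines the number of edges within a factor of 3, and degree labels suffice to make it subsume 1-WL (Theorem 4).

Section 2 discusses related work and Section 3 fixes notation. Section 4 introduces sign-hiding pairs. Section 5 proves the four theorems, Section 6 works out the 18-node example, and Section 7 concludes.

## 2 Related work

Zhang et al. [1] defined the distance-based tests and studied their ability to detect biconnectivity. They also showed that RD-WL distinguishes the dodecahedron from the Desargues graph, which SPD-WL does not. Black et al. [3] compared positional encodings through tests of this kind, and showed that an encoding which reveals adjacency gives at least the power of 1-WL. Zhang, Zhao and Maron [4] bounded the distance-based tests from above by a test built on eigenspace projections.

The closest work is that of Flora, Black, Wong and Nayyeri [2]. They give weighted graphs that the resistance test does not distinguish although weighted WL does. They also separate the resistance test from the eigenspace projection test. Their weighted example starts from two distance matrices and verifies that both come from weighted Laplacians. In our setting, every off-diagonal Laplacian entry must be $0$ or $-1$.

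A related comparison concerns query complexity. Bennett et al. [5] showed that resistance queries and shortest-path queries are incomparable. In their model, nodes have identities and the full resistance matrix determines the graph, so those separations do not apply to refinement tests.

We use several classical ideas. The decomposition of a 2-lift into an unsigned and a signed part is used, for example, by Bilu and Linial [9]. Hiding a sign twist from a refinement test goes back to Cai, Fürer and Immerman [10]. Moving edges from one half of a class to the other resembles Godsil–McKay switching [11]. The partitions in Theorem 4 are known as almost equitable partitions [12].

## 3 Preliminaries

All graphs are finite, simple and unweighted. The graphs given to a test are connected and have $n\ge2$ nodes. We write $L$ for the Laplacian, $L^\dagger$ for its Moore–Penrose pseudoinverse, $\mathbf 1$ for the all-ones vector and $e_u$ for a standard basis vector. The matrix of entrywise absolute values of $A$ is $|A|$, and $A[X,Y]$ is a submatrix.

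The *effective resistance* between $u$ and $v$ is
$$R(u,v)=L^\dagger_{uu}+L^\dagger_{vv}-2L^\dagger_{uv}.$$
With $C=I-\mathbf 1\mathbf 1^\top/n$, this gives $L^\dagger=-\frac12CRC$. We use two standard facts [13]. First, $R(u,v)\ge1/\deg(u)$ for $v\ne u$. Second, the resistance between the ends of an edge is the probability that the edge lies in a uniformly random spanning tree.

Let $\mathrm{dist}$ be shortest-path distance and $\mathrm{adj}$ the adjacency indicator. Let $d_G(u,v)$ be any isomorphism-invariant pair encoding whose value reveals whether $u=v$. The test *$d$-WL* starts from a constant coloring $\chi^0_G$ and computes the multisets
$$\chi_G^{t+1}(u)=\{\!\{(d_G(u,v),\chi_G^t(v)):v\in V(G)\}\!\}.$$
It *distinguishes* $G$ and $H$ if their multisets of colors differ in some round.

RD-WL is the case $d=R$, and SPD-WL is the case $d=\mathrm{dist}$. We also use the joint encodings $(R,\mathrm{adj})$ and $(R,\mathrm{dist})$. In 1-WL, the new color of a node consists of its old color and the multiset of its neighbors' colors.

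All our indistinguishability proofs use the following criterion.

**Lemma 1.** *Let $G$ and $H$ have the same node set $V$, and fix a partition of $V$. Suppose that:*

1. *any two nodes in the same part are related by an automorphism of $G$;*
2. *for every $u$, there is a permutation $\pi_u$ of $V$ that preserves each part and satisfies $d_H(u,\pi_uv)=d_G(u,v)$ for all $v$.*

*Then $d$-WL does not distinguish $G$ and $H$.*

*Proof.* We show $\chi_H^t=\chi_G^t$ by induction. The case $t=0$ is clear. By condition 1, $\chi^t_G$ is constant on each part. The induction hypothesis and condition 2 therefore give
$$\big(d_H(u,\pi_uv),\chi^t_H(\pi_uv)\big)=\big(d_G(u,v),\chi^t_G(v)\big)$$
for every $v$. Hence $\chi_H^{t+1}(u)=\chi_G^{t+1}(u)$. ∎

## 4 Sign-hiding pairs

This section reduces the construction of counterexamples to a question about small matrices. We replace each index of a signed matrix by a class of nodes with a positive and a negative half. An entry $+1$ joins equal halves, and an entry $-1$ joins opposite halves. RD-WL aggregates over both halves of a class, so it sees only the absolute values of a certain inverse matrix.

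**Definition 1.** A *frame* consists of:

- a symmetric $0/1$ matrix $S$, whose diagonal may be nonzero;
- a positive integer $m_i$ for each index $i$ of $S$;
- a graph on a set $W$ of *anchors*, and a subset $W_i\subseteq W$ for each index $i$.

A *signing* is a symmetric matrix $A$ with $|A|=S$. Its *lift* $G(A)$ has as nodes the anchors and the classes $V_i=\{i\}\times\{\pm1\}\times\{1,\dots,m_i\}$. It contains the edges of the anchor graph and all edges between $V_i$ and $W_i$. In addition, distinct nodes $(i,\sigma,a)$ and $(j,\tau,b)$ are adjacent exactly when $\sigma\tau=A_{ij}$.

Put
$$\lambda_i=|W_i|+\sum_jS_{ij}m_j,\qquad K(A)=\operatorname{diag}(\lambda_i/m_i)-A.$$
Two signings $A,A'$ of one frame form a *sign-hiding pair* if both lifts are connected and $|K(A)^{-1}|=|K(A')^{-1}|$.

**Remark 1.** A node of $V_i$ has degree $\lambda_i-1$ if $A_{ii}=1$, and degree $\lambda_i$ otherwise. Thus only the diagonal signs affect the number of edges.

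**Lemma 2.**

*(a) If $G(A)$ is connected, then $K(A)$ is positive definite.*

*(b) RD-WL does not distinguish the lifts of a sign-hiding pair.*

*(c) Suppose, in addition, that there are signs $s_{ij}\in\{\pm1\}$ with $A'_{ij}=s_{ij}A_{ij}$ and $K(A')^{-1}_{ij}=s_{ij}K(A)^{-1}_{ij}$ for all $i,j$. Then $(R,\mathrm{adj})$-WL does not distinguish the lifts.*

*Proof.* Write $K=K(A)$, $M=\operatorname{diag}(m_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Let $J$ be the matrix whose $i$th column equals $\sigma$ at each node $(i,\sigma,a)$ and is zero elsewhere. Then $J^\top J=2M$ and $J^\top\mathbf 1=0$.

For $u=(i,\sigma,a)$ and $v=(j,\tau,b)$, including the case $u=v$, the Laplacian of $G(A)$ satisfies
$$L_{uv}=\lambda_i\,[u=v]-\tfrac12(S_{ij}+\sigma\tau A_{ij}).$$
So $L=L_0-\frac12JAJ^\top$, where $L_0$ depends only on the frame. The signs in each class sum to zero, which gives $L_0J=J\Lambda$. Consequently,
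$$LJ=J(\Lambda-AM)=JKM. \tag{1}$$

If the lift is connected, $L$ is positive definite on $\mathbf 1^\perp$. Hence $J^\top LJ=2MKM$ is positive definite, which proves (a).

Let $\Pi=\frac12JM^{-1}J^\top$ be the orthogonal projector onto the range of $J$. By (1) and symmetry, $L$ commutes with $\Pi$. Also $L(I-\Pi)=L_0(I-\Pi)$. Therefore
$$Q:=L^\dagger(I-\Pi)=\big(L_0(I-\Pi)\big)^\dagger$$
depends only on the frame. Equation (1) gives $L^\dagger J=JM^{-1}K^{-1}$, so
$$L^\dagger=Q+\tfrac12JM^{-1}K^{-1}M^{-1}J^\top. \tag{2}$$
The second term equals $\sigma\tau K^{-1}_{ij}/(2m_im_j)$ at the pair $u,v$ above. It vanishes in the rows and columns of anchors.

Let $\phi_j$ be the permutation that reverses the sign of every node in $V_j$ and fixes all other nodes. It preserves $L_0$ and $\Pi$, so it preserves $Q$.

We apply Lemma 1, taking the classes and the individual anchors as parts. Permutations within a half are automorphisms of $G(A)$, and so is the simultaneous reversal of all signs. This gives condition 1.

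For condition 2, choose signs with $K(A')^{-1}_{ij}=s_{ij}K^{-1}_{ij}$. By (a), $s_{ii}=1$. By (2), the two pseudoinverses have the same diagonal, and this diagonal is constant on each class. If $u$ is an anchor, they also have the same row $u$, and we take $\pi_u$ to be the identity.

If $u=(i,\sigma,a)$, let $\pi_u$ be the product of the $\phi_j$ with $s_{ij}=-1$. This permutation fixes $u$ and all anchors. Write $L'$ for the Laplacian of $G(A')$. For $v=(j,\tau,b)$,
$$(L')^\dagger_{u,\pi_uv}=Q_{uv}+\frac{\sigma\,(s_{ij}\tau)\,s_{ij}K^{-1}_{ij}}{2m_im_j}=L^\dagger_{uv}.$$
For an anchor $v$, both entries equal $Q_{uv}$. Thus $\pi_u$ matches the resistances from $u$, which proves (b).

For (c), use the given signs. Since $\sigma s_{ij}\tau=A'_{ij}$ holds exactly when $\sigma\tau=A_{ij}$, the same permutations also match adjacency. ∎

It remains to find matrices whose inverses differ only in signs. Appending a row and a column changes an inverse by a rank-one term. We choose two such terms that differ in sign, and only at positions where the old inverse is zero.

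**Lemma 3.** *Let $Z$ be positive definite. Let $x,y$ be vectors with disjoint supports $X,Y$, and suppose that $Z^{-1}[X,Y]=0$. For a real number $p$ and $\varepsilon\in\{\pm1\}$, append an index $0$ to form*
$$K_\varepsilon=\begin{pmatrix}p+2\varepsilon\,x^\top Zy&(x+\varepsilon y)^\top Z\\ Z(x+\varepsilon y)&Z\end{pmatrix}.$$
*Suppose both matrices are invertible. Then $K_{-1}^{-1}$ is obtained from $K_1^{-1}$ by negating the entries in $(\{0\}\cup X)\times Y$ and their transposes. Moreover, $(K_\varepsilon^{-1})_{0j}=0$ for $j\notin\{0\}\cup X\cup Y$.*

*Proof.* The Schur complement of $Z$ in $K_\varepsilon$ is
$$\gamma=p+2\varepsilon x^\top Zy-(x+\varepsilon y)^\top Z(x+\varepsilon y)=p-x^\top Zx-y^\top Zy,$$
which does not depend on $\varepsilon$. The block inversion formula gives
$$K_\varepsilon^{-1}=\begin{pmatrix}0&0\\0&Z^{-1}\end{pmatrix}+\frac1\gamma\begin{pmatrix}-1\\x+\varepsilon y\end{pmatrix}\begin{pmatrix}-1\\x+\varepsilon y\end{pmatrix}^{\!\top}.$$
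The rank-one term depends on $\varepsilon$ only at the stated positions. There it is proportional to $\varepsilon$, and the first term is zero. The last claim follows from row $0$ of the formula. ∎

To make $K_1$ and $K_{-1}$ come from one frame, we will choose $Zx$ and $Zy$ to be $0/1$ vectors with disjoint supports. If also $x^\top Zy=\frac12$, the corner entry is $p\pm1$. This reverses one diagonal sign, and so changes the number of edges.

## 5 Expressive power of RD-WL

**Theorem 1.** *There are connected graphs $G$ and $H$ on 229 nodes, with 765 and 764 edges respectively, that RD-WL does not distinguish.*

*Proof.* We first give the matrices and then the frame.

*The matrices.* On the indices $1,\dots,10$, let
$$Z=\left(\begin{array}{ccc|ccc|cccc}
\frac1{12}&-1&-1&0&0&0&0&0&0&0\\
-1&48&0&0&1&1&1&0&1&1\\
-1&0&48&0&1&-1&1&0&-1&-1\\\hline
0&0&0&\frac1{19}&-1&-1&0&0&0&0\\
0&1&1&-1&76&0&1&1&1&-1\\
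0&1&-1&-1&0&76&-1&1&1&1\\\hline
0&1&1&0&1&-1&3&-1&0&0\\
0&0&0&0&1&1&-1&1&0&0\\
0&1&-1&0&1&1&0&0&2&0\\
0&1&-1&0&-1&1&0&0&0&2
\end{array}\right).$$
Its blocks are $X=\{1,2,3\}$, $Y=\{4,5,6\}$ and $O=\{7,8,9,10\}$. Put
$$x=24e_1+\tfrac12(e_2+e_3),\qquad y=38e_4+\tfrac12(e_5+e_6),\qquad p=110.$$
Multiplication gives
$$Zx=e_1+e_5+e_7,\qquad Zy=e_2+e_4+e_8+e_9,\qquad x^\top Zy=\tfrac12.$$
Thus row $0$ of the matrix $K_\varepsilon$ of Lemma 3 is
$$(110+\varepsilon,\ 1,\ \varepsilon,\ 0,\ \varepsilon,\ 1,\ 0,\ 1,\ \varepsilon,\ \varepsilon,\ 0).$$

*The frame.* Let $A_\varepsilon$ equal $-K_\varepsilon$ off the diagonal. Set $(A_\varepsilon)_{00}=-\varepsilon$, and set its other diagonal entries to zero. Then $S=|A_\varepsilon|$ is a $0/1$ matrix that does not depend on $\varepsilon$.

Use a single anchor, joined to $V_3$, $V_6$ and $V_9$. The following table gives our choice of $m_i$ and the resulting values of $\lambda_i$.

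| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $m_i$ | 1 | 36 | 1 | 1 | 57 | 1 | 1 | 4 | 7 | 3 | 2 |
| $\sum_jS_{ij}m_j$ | 110 | 3 | 48 | 47 | 3 | 76 | 75 | 12 | 7 | 5 | 4 |
| $\lambda_i$ | 110 | 3 | 48 | 48 | 3 | 76 | 76 | 12 | 7 | 6 | 4 |

We have $\lambda_0/m_0=p$ and $\lambda_i/m_i=Z_{ii}$ for $i\ge1$. Hence $K(A_\varepsilon)=K_\varepsilon$.

The graph of nonzero entries of $S$ is connected. If $i\ne j$ and $S_{ij}=1$, every node of $V_i$ has a neighbor in $V_j$. So every node has a path to $V_3$, and then to the anchor. Both lifts are therefore connected. By Lemma 2(a), both $K_\varepsilon$ are positive definite, and so is their principal submatrix $Z$.

*The zero block.* Direct computation gives
$$Z[O,O]^{-1}=\frac12\begin{pmatrix}1&1&0&0\\1&3&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},$$
and hence
$$Z[X,O]\,Z[O,O]^{-1}Z[O,Y]=\frac12\begin{pmatrix}0&0&0&0\\1&1&1&1\\1&1&-1&-1\end{pmatrix}\begin{pmatrix}0&1&-1\\0&1&1\\0&1&1\\0&-1&1\end{pmatrix}=\begin{pmatrix}0&0&0\\0&1&1\\0&1&-1\end{pmatrix}.$$
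The right side is $Z[X,Y]$. The Schur complement of $Z[O,O]$ is therefore block diagonal with respect to $X$ and $Y$. Its inverse is $Z^{-1}[X\cup Y,X\cup Y]$, so $Z^{-1}[X,Y]=0$.

By Lemma 3, $A_1$ and $A_{-1}$ form a sign-hiding pair. By Lemma 2(b), RD-WL does not distinguish $G=G(A_1)$ and $H=G(A_{-1})$.

*The counts.* Both graphs have $1+2\sum_im_i=229$ nodes. The anchor has degree 10, and $\sum_im_i\lambda_i=760$. By Remark 1, the degree sum of $G$ is $1530$. In $H$, each of the two nodes of $V_0$ has one neighbor fewer, so the degree sum is $1528$. ∎

**Corollary 1.** *On connected simple graphs, RD-WL is incomparable with both 1-WL and SPD-WL. It determines neither the adjacency spectrum nor the Laplacian spectrum. Both parts of the conjecture are false.*

*Proof.* One round of 1-WL or SPD-WL determines the degree sequence, and each spectrum determines the number of edges. All four therefore separate the graphs of Theorem 1. Conversely, RD-WL distinguishes the dodecahedron from the Desargues graph, while SPD-WL does not [1]. These are both cubic graphs on 20 nodes, so 1-WL does not distinguish them either. ∎

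**Corollary 2.** *For every $N\ge1$, there are connected graphs on $229N$ nodes, with maximum degree at most 110 and with $766N-1$ and $765N-1$ edges, that RD-WL does not distinguish.*

*Proof.* Take $N$ disjoint copies of the frame and join their anchors by a path. The two block diagonal signings form a sign-hiding pair, so Lemma 2(b) applies. ∎

The architecture of [1] uses resistance and shortest-path distance together. The spectral part of the conjecture fails even for this stronger encoding.

**Theorem 2.** *There are connected graphs on 25 nodes that $(R,\mathrm{dist})$-WL does not distinguish, and that have different triangle counts, adjacency spectra and Laplacian spectra.*

*Proof.* In Lemma 3, take
$$Z=\begin{pmatrix}1&0&1&0&0\\0&1&0&1&0\\1&0&9&1&1\\0&1&1&9&1\\0&0&1&1&1\end{pmatrix},\qquad x=e_1,\quad y=e_2,\quad p=9.$$
Row $0$ of $K_\varepsilon$ is $(9,1,\varepsilon,1,\varepsilon,0)$. Let $A_\varepsilon$ equal $-K_\varepsilon$ off the diagonal and zero on it.

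Take $(m_0,\dots,m_5)=(1,3,3,1,1,3)$ and one anchor joined to all classes. Then $(\lambda_0,\dots,\lambda_5)=(9,3,3,9,9,3)$, so $K(A_\varepsilon)=K_\varepsilon$. Both lifts have 25 nodes and diameter 2. By Lemma 2(a), the matrices are positive definite.

Eliminating index 5 from $Z$ leaves a block diagonal matrix with blocks $\{1,3\}$ and $\{2,4\}$. Hence $Z^{-1}_{12}=0$. By Lemma 3, the two inverses differ only by sign at the pairs $\{0,2\}$ and $\{1,2\}$, and both vanish at $\{0,4\}$. The two signings differ only at $\{0,2\}$ and $\{0,4\}$, and both vanish at $\{1,2\}$.

Lemma 2(c) therefore applies, with $s_{ij}=-1$ exactly on these three pairs. In graphs of diameter 2, the value of $(R,\mathrm{adj})$ determines $\mathrm{dist}$. So $(R,\mathrm{dist})$-WL does not distinguish the lifts.

The lifts have the same degrees, and hence equally many triangles through the anchor. In $G(A_1)$, every edge avoiding the anchor joins opposite signs, so there are no other triangles. In $G(A_{-1})$, the nodes $(0,1,1)$, $(3,-1,1)$ and $(4,1,1)$ form another one.

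In a graph with $T$ triangles, the cube of the adjacency matrix has trace $6T$, and
$$\operatorname{tr}L^3=\sum_u\big(\deg(u)^3+3\deg(u)^2\big)-6T.$$
Thus both spectra differ. ∎

One might hope to save the shortest-path part of the conjecture by supplying adjacency together with resistance. The next theorem rules this out, even approximately.

**Theorem 3.** *For every $k\ge1$, there are connected graphs $G_k$ and $H_k$ on $n=6^k\big(1+2k^2(2k-1)\big)$ nodes such that:*

1. *$(R,\mathrm{adj})$-WL does not distinguish them;*
2. *$G_k$ is bipartite, while $H_k$ contains a triangle;*
3. *$G_k$ has diameter at most $5k$, while $H_k$ has diameter at least $2k^2$.*

*In particular, the ratio of the diameters is $\Omega(\log n)$.*

*Proof.*

*Construction.* The octahedron has nodes $(i,\sigma)\in\{1,2,3\}\times\{\pm1\}$, with $(i,\sigma)$ adjacent to $(j,\tau)$ whenever $i\ne j$. Let $B$ be the Cartesian product of $k$ octahedra. A node of $B$ is a pair $(\alpha,\sigma)$, with *type* $\alpha\in\{1,2,3\}^k$ and *sign vector* $\sigma\in\{\pm1\}^k$. An edge changes one coordinate of the type. Call it *positive* if it preserves the sign in that coordinate, and *negative* otherwise. There are $k6^k$ edges of each kind.

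Let $\ell=2k$. To *stretch* an edge is to replace it by $\ell$ internally disjoint paths of length $\ell$. Obtain $G_k$ by stretching all positive edges, and $H_k$ by stretching all negative edges. We call the nodes of $B$ *core* nodes and the new nodes *interior* nodes. Both graphs have the stated number of nodes.

*Statements 2 and 3.* In $G_k$, each unstretched edge reverses the product of the signs. Each stretched edge preserves this product and is replaced by paths of even length. Thus $G_k$ is bipartite. Its unstretched edges form a product of $k$ hexagons, which has diameter $3k$. Every node is within distance $\ell/2$ of the core, so the diameter is at most $3k+\ell=5k$.

In $H_k$, the unstretched edges contain triangles and preserve the sign vector. Crossing a stretched edge takes $\ell$ steps and changes one sign. Core nodes with opposite sign vectors are therefore at distance at least $k\ell=2k^2$.

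*A common node set.* Orient each edge of $B$ from its lexicographically smaller type to its larger type. The *height* of an interior node is its position $h\in\{1,\dots,\ell-1\}$ along its path. Its type consists of the types of the two ends, the number of its path, and its height. Its sign vector is that of the first end.

Given the first end and the type of the second, there is exactly one positive and one negative edge. So in both graphs a node is specified by its type and its sign vector, and we identify the node sets in this way.

We apply Lemma 1 to the partition by types. Reversing one coordinate of every sign vector is an automorphism of $G_k$. This gives condition 1.

*A formula for resistance.* In either graph, let $U$ be the set of core nodes and $T$ the set of interior nodes. A stretched edge has total conductance 1. Hence the Schur complement of $L[T,T]$ in $L$ is the Laplacian $L_B$ of $B$. For $f\perp\mathbf 1$, block elimination gives
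$$f^\top L^\dagger f=f_T^\top L[T,T]^{-1}f_T+\bar f^{\,\top}L_B^\dagger\bar f,\qquad \bar f=f_U-L[U,T]\,L[T,T]^{-1}f_T.$$

Put $q_u=e_u$ for a core node. For a node at height $h$ on a path from $a$ to $b$, put $q_u=(1-h/\ell)e_a+(h/\ell)e_b$. Taking $f=e_u-e_v$ gives
$$R(u,v)=\rho(u,v)+(q_u-q_v)^\top L_B^\dagger(q_u-q_v), \tag{3}$$
where $\rho(u,v)=f_T^\top L[T,T]^{-1}f_T$. The matrix $L[T,T]$ has one identical diagonal block for each path. So $\rho(u,v)$ depends only on the two types and on whether $u$ and $v$ are interior nodes of the same path.

*The permutations.* Let $\psi_{r,j}$ reverse the $r$th sign of those core nodes whose type has $\alpha_r=j$. This is a type-preserving automorphism of $B$. It reverses the sign of an edge exactly when that edge changes the $r$th type coordinate to or from $j$.

Call a core node its own end. Fix $u$. If $u$ is a core node, let $g_0$ be the identity. If $u$ is an interior node whose edge changes coordinate $r$ from $i$ to $j$, let $g_0=\psi_{r,j}$. In both cases, $g_0$ maps the ends of $u$ in $G_k$ to its ends in $H_k$.

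For each type $\beta$, we choose an automorphism $g$ that agrees with $g_0$ on the ends of $u$, and use it to define $\pi_u$ on that type.

- *$\beta$ is an interior type.* Suppose its edges change coordinate $r'$ between $i'$ and $j'$. If $g_0$ reverses the signs of these edges, take $g=g_0$. Otherwise, some $l\in\{i',j'\}$ is not the $r'$th type coordinate of any end of $u$. Indeed, if both values occurred, then $u$ would be interior with $r=r'$ and $\{i,j\}=\{i',j'\}$, and $g_0$ would reverse the signs. Take $g=\psi_{r',l}\,g_0$.

  In both cases, $g$ maps the positive edges underlying $\beta$ bijectively onto the negative ones. For a node $v$ of type $\beta$ on the edge $e$ in $G_k$, let $\pi_uv$ be the node of type $\beta$ on $g(e)$ in $H_k$.

- *$\beta$ is a core type.* If $u$ is a core node whose type differs from $\beta$ in exactly one coordinate $r'$, take $g=\psi_{r',\beta_{r'}}$. Otherwise take $g=g_0$. Put $\pi_uv=g(v)$.

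In every case, $g$ maps the vectors $q_u,q_v$ of $G_k$ to the vectors $q_u,q_{\pi_uv}$ of $H_k$. It also preserves $L_B^\dagger$ and the property of lying on the same path. By (3), $R_{H_k}(u,\pi_uv)=R_{G_k}(u,v)$.

If $u$ or $v$ is interior, their adjacency is determined by their types and the coincidences among their ends, all of which are preserved. If both are core nodes, they can be adjacent only when their types differ in exactly one coordinate. In that case, $g$ fixes $u$ and maps the negative edges between the two types onto the positive ones. These are the unstretched edges of $G_k$ and $H_k$ respectively. So adjacency is matched as well, and Lemma 1 proves statement 1. ∎

We finish by showing how far the failure in Theorem 1 can go. The constant-factor gap of Corollary 2 cannot be made unbounded, and degree labels restore the power of message passing.

**Theorem 4.** *Suppose that RD-WL does not distinguish the connected graphs $G$ and $H$.*

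1. *Then $|E(H)|\le3|E(G)|$.*
2. *If it also fails to distinguish them when each node is initially colored by its degree, then 1-WL does not distinguish them.*

*Proof.* Run the test, from either initial coloring, until the color partition of $V(G)\sqcup V(H)$ is stable. Each color occurs equally often in the two graphs. Nodes of the same color, in either graph, have the same multiset of resistances to every color class.

Let $P_G$ and $P_H$ be the indicator matrices of the color classes. Say that two matrices $F_G,F_H$ have a *common quotient* if some matrix $\bar F$ satisfies $F_GP_G=P_G\bar F$ and $F_HP_H=P_H\bar F$. This property is preserved by linear combinations and products. It is also preserved by inversion: since $P_G$ has full column rank, invertibility of $F_G$ implies invertibility of $\bar F$.

The resistance matrices have a common quotient, as do $I$ and $\mathbf 1\mathbf 1^\top/n$. The identity
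$$L=\Big(-\tfrac12CRC+\tfrac1n\mathbf 1\mathbf 1^\top\Big)^{-1}-\tfrac1n\mathbf 1\mathbf 1^\top$$
shows that the Laplacians have a common quotient $\bar L$. Therefore, in both graphs,
$$\text{for } j\ne i,\text{ every node of color } i\text{ has exactly } -\bar L_{ij}\text{ neighbors of color } j. \tag{4}$$

For statement 1, (4) shows that the graphs have equally many edges between different color classes. Fix a color $i$, with $n_i$ nodes in each graph, and let $\delta_i$ be the minimum degree of these nodes in $G$. All nonzero resistances from a node attaining this minimum are at least $1/\delta_i$. The same then holds for every node of color $i$ in $H$.

A spanning tree of $H$ has at most $n_i-1$ edges inside this class. So the resistances of the edges inside the class sum to at most $n_i-1$, and there are at most $n_i\delta_i$ such edges. It follows that
$$|E(H)|\le|E(G)|+\sum_in_i\delta_i\le3|E(G)|.$$

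For statement 2, the color of a node also determines its degree. Together with (4), this determines its number of neighbors of its own color. By induction on the rounds, the 1-WL color of a node is then a function of its stable color, and this function is the same in both graphs. Since the class sizes agree, 1-WL does not distinguish them. ∎

## 6 A case study

The case $k=1$ of Theorem 3 can be checked directly. The twelve edges of the octahedron split into two disjoint triangles and a hexagon. In $G_1$, each triangle edge is replaced by two paths of length 2. In $H_1$, the same is done to each hexagon edge. Both graphs have 30 edges, six core nodes of degree 6, and twelve interior nodes of degree 2.

In the octahedron, adjacent nodes have resistance $5/12$ and opposite nodes have resistance $1/2$. Substituting these values into (3) gives the following values of $48R$ in both graphs.

| From | To core nodes | To interior nodes |
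|---|---|---|
| any core node | 0, 20 (×4), 24 | 29 (×4), 39 (×4), 41 (×4) |
| any interior node | 29 (×2), 39 (×2), 41 (×2) | 0, 48, 53 (×4), 59 (×4), 60 (×2) |

RD-WL thus stabilizes with the same two colors in both graphs. As a check, the edge resistances sum to $(6\cdot20+24\cdot29)/48=17$, the number of edges in a spanning tree.

The graph $G_1$ is bipartite with nine nodes on each side. Each core node therefore has three non-neighbors on the other side, all at distance at least 3. In $H_1$, a core node lies in one of the two triangles, and every interior node is adjacent to that triangle. The only node farther than distance 2 is the opposite core node. So one round of SPD-WL distinguishes the graphs.

Their adjacency and Laplacian spectra differ by the trace formulas in the proof of Theorem 2. Their normalized Laplacian spectra differ too, since only the bipartite graph has eigenvalue 2.

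## 7 Conclusion

We disproved the conjecture that RD-WL encodes the spectrum and subsumes SPD-WL. On connected simple graphs, the test cannot count edges, although it determines their number within a factor of 3. Degree labels give it the power of 1-WL. Even full adjacency information does not give it bipartiteness or an approximate diameter, and adding shortest-path distances does not give it the spectrum.

Two quantitative questions remain. The supremum of the ratio between the edge counts of RD-WL-equivalent graphs lies between $766/765$ and $3$, and we do not know its value. We also do not know whether the diameter ratio in Theorem 3 can grow faster than logarithmically.
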